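# Local convergence of Broyden's method for generalized equations: the admissible initial operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Broyden's method for the inclusion $f(x)+F(x)\ni0$ in Hilbert spaces, with $Df$ Lipschitz continuous near a solution $\bar x$ at which $f+F$ is metrically regular with constant $\lambda$. Let $E_0$ be the error of the initial approximation to $Df(\bar x)$, and let $\theta$ be $\lambda$ times its essential norm. If $\lambda\|E_0\|<1$ and $\theta<6\sqrt2/11\approx0.771$, then every point near $\bar x$ starts a Broyden sequence that converges r-linearly, and q-superlinearly when $E_0$ is compact. Compactness and the bound $\lambda\|E_0\|<1$ are also necessary for superlinear convergence on the whole class of problems, and the bound on $\theta$ cannot be raised above $0.825$. Under strong metric subregularity with constant $\lambda$ and the same bound on $\theta$, these rates hold for every Broyden sequence staying near $\bar x$, whatever the norm of $E_0$. In that setting we determine the exact worst-case r-factor for $\theta<1/3$.

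**Keywords.** Generalized equation, Broyden update, metric regularity, strong metric subregularity, essential norm, q-superlinear convergence.

**AMS Subject Classification.** Primary: 49J53. Secondary: 65J15, 90C53.

## 1 Introduction

Our subject is the generalized equation

$$f(x)+F(x)\ni0,\tag{1}$$

in which $X$ and $Y$ are real Hilbert spaces, $f:X\to Y$, and $F:X\rightrightarrows Y$ has closed graph. We fix a solution $\bar x$. We assume throughout that, on a ball around $\bar x$, the function $f$ is Fréchet differentiable and $Df$ is Lipschitz continuous in the operator norm with constant $L>0$. All neighborhoods of $\bar x$ are taken inside this ball.

Starting from $x_0\in X$ and a bounded linear operator $B_0:X\to Y$, Broyden's method finds $x_{k+1}$ from

$$f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\ni0\tag{2}$$

and then sets

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)\langle s_k,\cdot\rangle}{\|s_k\|^2},\qquad s_k=x_{k+1}-x_k,\quad y_k=f(x_{k+1})-f(x_k).\tag{3}$$

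We call any such $\{x_k\}$ a *Broyden sequence*. It stops if $x_k=\bar x$ or $s_k=0$. In either case $x_k$ solves (1), and the sequence is regarded as converging to that solution at every rate.

Quasi-Newton methods for (1) originate with Josephy [12] and were developed for variational inequalities by Bonnans [4]. Their analysis rests on the following properties, see [7].

**Definition 1.1** (regularity properties). *Let $H:X\rightrightarrows Y$ and $0\in H(\bar x)$. At $\bar x$ for $0$, the mapping $H$ is*

- *metrically regular with constant $\lambda$ if $d(x,H^{-1}(y))\le\lambda d(y,H(x))$ for all $(x,y)$ near $(\bar x,0)$;*
- *strongly metrically subregular with constant $\lambda$ if $\|x-\bar x\|\le\lambda d(0,H(x))$ for all $x$ near $\bar x$;*
- *strongly metrically regular if, for some neighborhood $U$ of $\bar x$, the mapping $y\mapsto H^{-1}(y)\cap U$ is single-valued and Lipschitz continuous near $0$.*

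The closest earlier work is that of Aragón Artacho, Belyakov, Dontchev and López [3]. Put $E_0=B_0-Df(\bar x)$. Under metric regularity and

$$\lambda\|E_0\|<1/2,\tag{4}$$

they obtain a q-linearly convergent Broyden sequence [3, Theorem 4.3]. Their argument gives any factor above $\lambda\|E_0\|/(1-\lambda\|E_0\|)$. Their main result [3, Theorem 4.9] gives q-superlinear convergence under three more assumptions: $f+F$ is strongly metrically subregular, $E_0$ is Hilbert–Schmidt, and $Df$ is Lipschitz continuous in the Hilbert–Schmidt norm. Later papers treat nonsmooth functions [1] and additional constraints [2, 6].

More is known when $F=0$. Broyden [5] proved superlinear error bounds for linear systems, and Sachs [17] treated Hilbert–Schmidt errors. Griewank [10] estimated the linear rate through the essential norm of the initial error and obtained superlinear convergence for compact errors, see also [13]. We take from this work the idea of separating a finite-rank part of $E_0$. Explicit finite-dimensional rates are given in [15], where the linear estimate has the same form as in [3].

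Here we ask what is really required of $E_0$ when $F$ is arbitrary. Define

$$\|E_0\|_e=\inf\{\|E_0-K\|:K\text{ has finite rank}\},\qquad\theta=\lambda\|E_0\|_e,\qquad\theta_0=\frac{6\sqrt2}{11}.$$

Thus $\theta\le\lambda\|E_0\|$, and $\theta=0$ exactly when $E_0$ is compact.

Our main result, Theorem 4.3, replaces (4) by the conditions $\lambda\|E_0\|<1$ and $\theta<\theta_0$. Under metric regularity it gives, from every point near $\bar x$, a sequence converging r-linearly with an explicit factor $R(\theta)$. We have $R(1/2)<0.53$, whereas the factor in [3] tends to $1$ at the boundary of (4). For compact $E_0$ the convergence is q-superlinear, without any of the three additional assumptions of [3]. Under strong metric subregularity and $\theta<\theta_0$, the same rates hold for all sequences staying near $\bar x$, with no bound on $\|E_0\|$. Theorem 4.4 gives, for compact $E_0$, a rule for selecting the steps that does not use $\bar x$.

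Section 5 shows how sharp these results are.

- Compactness together with $\lambda\|E_0\|<1$ is necessary and sufficient for superlinear convergence on all problems that are metrically regular with constant $\lambda$.
- For $\theta<1/3$, the number $R(\theta)=\theta+\theta^7/2+O(\theta^9)$ is the exact worst-case r-factor under strong metric subregularity.
- For $\theta>0.825$, convergence can fail even under strong metric regularity.

We do not determine the exact threshold between $0.771$ and $0.825$, nor the exact factor for $\theta\ge1/3$. Worst cases are taken over all $F$, and no optimality is claimed within the class $F=0$.

The proofs use an existence theorem for the subproblem (Section 2) and two Lyapunov functions (Section 3). These functions record the directions in which the update has already removed the error, which a bound on $\|B_k-Df(\bar x)\|$ alone cannot do.

We write $E_k=B_k-Df(\bar x)$, $e_k=x_k-\bar x$, $r_k=\|e_k\|$, $\sigma_k=\|s_k\|$ and $u_k=s_k/\sigma_k$. The operator $v\langle u,\cdot\rangle$ is denoted by $v\otimes u$, the Hilbert–Schmidt norm by $\|\cdot\|_{HS}$, and the closed ball of radius $a$ around $x$ by $\mathbb B_a(x)$.

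## 2 Preliminaries

We need the following consequence of [3, Theorem 2.2].

**Theorem 2.1** (perturbed metric regularity). *Let $H$ have closed graph and be metrically regular at $\bar x$ for $0$ with constant $\kappa$, and let $\kappa\mu<1$. There are $C,\beta>0$ such that*

$$d\big(x,(h+H)^{-1}(0)\big)\le C\|v\|$$

*whenever $h:X\to Y$ is Lipschitz continuous with constant $\mu$, $v\in h(x)+H(x)$, and $\|h(\bar x)\|$, $\|x-\bar x\|$, $\|v\|$ are at most $\beta$.*

The constant $C$ deteriorates as $\kappa\mu\to1$. The next theorem avoids this loss by evaluating the perturbation at the solution being constructed. It is analogous to the fact that a pursuer can capture a slower evader arbitrarily near the initial Apollonius disc [8], which suggested the proof.

**Theorem 2.2.** *Let $H$ have closed graph and be metrically regular at $\bar x$ for $0$ with constant $\lambda$. Let $\kappa>\lambda$ and $\kappa\mu<1$. There is $\beta>0$ such that, for every linear $E:X\to Y$ with $\|E\|\le\mu$, every $v\in\mathbb B_\beta(0)$ and every $\varepsilon>0$, some $x$ satisfies*

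$$y:=v-E(x-\bar x)\in H(x),\qquad\|x-\bar x\|\le\kappa\|y\|+\varepsilon.$$

*Proof.* After a translation and a rescaling of the norm of $Y$, we have $\bar x=0$, $\kappa=1$ and $\lambda,\mu<1$. Put $P=(I-E^*E)^{-1/2}$ and $P'=(I-EE^*)^{-1/2}$, and define on $X\times Y$

$$\Lambda(x,y)=\big(P(x+E^*y),\,P'(Ex+y)\big),\qquad J(x,y)=(x,-y).$$

From $EP=P'E$ we get $\Lambda^*=\Lambda$ and $\Lambda J\Lambda=J$. Hence $\|\Lambda^{-1}\|=\|\Lambda\|\le M:=2/\sqrt{1-\mu^2}$, and

$$\|\xi\|^2-\|\eta\|^2=\|x\|^2-\|y\|^2\quad\text{whenever }(\xi,\eta)=\Lambda(x,y).\tag{5}$$

For $0<\gamma<(1-\lambda)/(8M)$ let

$$\Psi(z)=\sqrt{\|\xi\|^2+\gamma^2}+\|\eta-P'v\|,\qquad(\xi,\eta)=\Lambda z.$$

Ekeland's principle [9] provides $\hat z=(\hat x,\hat y)\in\operatorname{gph}H$ with

$$\Psi(\hat z)\le\Psi(0)=\gamma+\|P'v\|,\qquad\Psi(z)\ge\Psi(\hat z)-\gamma\|z-\hat z\|\quad\text{for all }z\in\operatorname{gph}H.\tag{6}$$

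The first inequality gives $\|\hat z\|\le M(\gamma+2M\beta)$. So, for small $\beta$ and $\gamma$, the point $\hat z$ is interior to the region where metric regularity holds. Let $(\hat\xi,\hat\eta)=\Lambda\hat z$.

Suppose that $\hat\eta\ne P'v$. Then $\Psi$ is Fréchet differentiable at $\hat z$, with gradient $(x^*,y^*)=\Lambda(\xi^*,\eta^*)$, where $\|\xi^*\|\le1=\|\eta^*\|$. By (5), $\|x^*\|\le\|y^*\|$, and therefore $\|y^*\|\ge1/(2M)$. For small $t>0$ put $y_t=\hat y-ty^*/\|y^*\|$. Metric regularity gives $x_t\in H^{-1}(y_t)$ with $\|x_t-\hat x\|\le(1+\lambda)t/2$. The point $z_t=(x_t,y_t)$ satisfies

$$\|z_t-\hat z\|\le2t,\qquad\Psi(z_t)-\Psi(\hat z)\le-\frac{(1-\lambda)t}{4M}+o(t),$$

which contradicts (6).

Thus $\hat\eta=P'v$, that is, $\hat y=v-E\hat x$. Squaring the first inequality in (6) and using (5), we obtain $\|\hat x\|^2-\|\hat y\|^2\le2\gamma\|P'v\|$. It remains to take $\gamma$ small enough. $\square$

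From now on let

$$H(x)=f(\bar x)+Df(\bar x)(x-\bar x)+F(x),\qquad\omega_k=f(x_k)-f(\bar x)-Df(\bar x)e_k.$$

Then $\|\omega_k\|\le Lr_k^2/2$, and (2) reads

$$\omega_k+E_k(x_{k+1}-x_k)+H(x_{k+1})\ni0.\tag{7}$$

If $f+F$ is metrically regular at $\bar x$ for $0$ with constant $\lambda$, then so is $H$ with any larger constant, by the Lyusternik–Graves theorem [7, Theorem 5E.1].

**Corollary 2.3.** *Let $f+F$ be metrically regular at $\bar x$ for $0$ with constant $\lambda$, and let $\kappa>\lambda$ and $\kappa\mu<1$. There is $a>0$ such that, if $0<r_k\le a$ and $\|E_k\|\le\mu$, then (2) has a solution $x_{k+1}\ne x_k$ with*

$$r_{k+1}\le\kappa\big(\|E_ku_k\|+Lr_k\big)\sigma_k.\tag{8}$$

*Proof.* Fix $\kappa'\in(\lambda,\kappa)$. Apply Theorem 2.2 with $\kappa'$, $E=E_k$, $v=E_ke_k-\omega_k$ and $\varepsilon=\kappa'Lr_k^2/2$. For small $a$ we get a solution of (7) with $r_{k+1}\le\kappa'(\|E_ks_k\|+Lr_k^2)$. Since $r_k\le\sigma_k+r_{k+1}$,

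$$(1-\kappa'La)\,r_{k+1}\le\kappa'\big(\|E_ks_k\|+Lr_k\sigma_k\big).$$

Choose $a$ with $\kappa'\le\kappa(1-\kappa'La)$. Then $s_k=0$ would force $r_k=0$, and (8) follows. $\square$

## 3 Convergence of a model iteration

In this section a *step* consists of vectors $e\ne0$ and $e'\ne e$ in $X$ and a self-adjoint operator $G$ with $0\le G\le I$. With a step we associate

$$s=e'-e,\quad u=s/\|s\|,\quad Q=I-u\otimes u,\quad G'=QGQ,\quad m=\langle u,Gu\rangle,$$

$$p=Qe=Qe',\quad a=|\langle e,u\rangle|,\quad b=|\langle e',u\rangle|.$$

Then $\|e\|^2=\|p\|^2+a^2$, $\|e'\|^2=\|p\|^2+b^2$ and $\|s\|\le a+b$. Section 4 will reduce Broyden's method, up to small errors, to steps with $\|e'\|\le\theta\sqrt m\,\|s\|$.

For a positive semidefinite operator $D$ and $0<\nu<1$, the Cauchy–Schwarz inequality gives

$$\langle x,Dx\rangle\le\frac{\langle Qx,DQx\rangle}{\nu}+\frac{\langle x,u\rangle^2\langle u,Du\rangle}{1-\nu}\qquad(x\in X).\tag{9}$$

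For $0<\rho\le1$ define $\Theta(\rho)>0$ by

$$\Theta(\rho)^2=\frac{N^2(N-1)(N+\rho^2)}{\big(N^2+\rho^2(N-1)\big)(N^2+N-1)},\qquad N=1+\rho^2+\rho^4.\tag{10}$$

The function $\Theta$ is continuous, $\Theta(0+)=0$, and $\Theta(1)=\theta_0$.

**Lemma 3.1.** *For each $\rho\in(0,1]$ there are constants $c,\chi>0$ and a function $U$ with $c\|e\|^2\le U(e,G)\le\|e\|^2$ such that every step satisfies*

$$U(e',G')-\rho^2U(e,G)\le\chi\big(\|e'\|^2-\Theta(\rho)^2m\|s\|^2\big).$$

*Proof.* Put $t=\rho/(1+\rho^2)$ and $\alpha=(1-t^2)/(N-t^2)$. Then

$$\frac{(1-\rho t)^2}{1-t^2}=\frac1N,\qquad\alpha=\frac{N}{N^2+\rho^2(N-1)}<\frac1N.$$

Define

$$W=NI-(N-1)G,\qquad U(e,G)=\langle e,W^{-1}e\rangle-\alpha\|e\|^2.$$

As $I\le W\le NI$, the bounds on $U$ hold with $c=1/N-\alpha$.

Let $W_1$ be the compression of $W$ to $u^\perp$. Put $w=\langle u,Wu\rangle$ and $\zeta=(1-\alpha)m$, so that $(1-t^2)/(w-t^2)=\alpha/(1-\zeta)$. Inequality (9) with $D=W-I$ and $\nu=t^2$ shows that

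$$W\le\frac{W_1-(1-t^2)I}{t^2}\oplus\frac{w-t^2}{1-t^2}\quad\text{on }u^\perp\oplus\mathbb Ru.$$

Inversion reverses this inequality. Moreover, for real $x\ge1$, the Cauchy–Schwarz inequality gives

$$\frac1x\le\frac{(\rho t)^2}{x-(1-t^2)}+\frac{(1-\rho t)^2}{1-t^2}.$$

Applying this to $W_1$ by the spectral theorem, we find

$$\rho^2\langle e,W^{-1}e\rangle\ge\langle p,W_1^{-1}p\rangle-\frac{\|p\|^2}{N}+\frac{\rho^2\alpha a^2}{1-\zeta}.$$

On the other hand, $U(e',G')=\langle p,W_1^{-1}p\rangle+b^2/N-\alpha\|e'\|^2$. Put $\chi=1/N-(1-\rho^2)\alpha$. Using $\|e\|^2=\|e'\|^2+a^2-b^2$, we arrive at

$$U(e',G')-\rho^2U(e,G)\le\chi\|e'\|^2-\rho^2\alpha\Big(b^2+\frac{\zeta a^2}{1-\zeta}\Big).$$

The last bracket is at least $\zeta(a+b)^2\ge(1-\alpha)m\|s\|^2$. Substituting the values of $\alpha$ and $\chi$ gives $\rho^2\alpha(1-\alpha)/\chi=\Theta(\rho)^2$. $\square$

For small $\theta$ a second function gives the optimal factor. The map $\tau\mapsto\sqrt\tau\,(1+\tau-\tau^2)/(1+\tau)$ increases on $[0,1/8]$ and exceeds $1/3$ at $\tau=1/8$. Hence the relations

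$$\theta=\frac{\sqrt\tau\,(1+\tau-\tau^2)}{1+\tau},\qquad\frac{\varrho^2}{1-\varrho^2}=\tau(1+\tau-\tau^2),\qquad0\le\tau\le\frac18,\tag{11}$$

define a continuous increasing function $\varrho:[0,1/3]\to[0,1/2)$ of $\theta$. They imply

$$\frac{\theta^2}{\varrho^2}=1-\frac{\tau^3+2\tau^4-\tau^5}{(1+\tau)^2},$$

so $\varrho(\theta)=\theta+\theta^7/2+O(\theta^9)$.

**Lemma 3.2.** *Let $0<\theta\le1/3$ and put $\delta(e,G)=\langle e,(I-G)e\rangle/\|e\|^2\in[0,1]$. There is $C>0$ such that every step with $0<\|e'\|\le\theta\sqrt m\,\|s\|$ satisfies*

$$\|e'\|\exp\big(-C\delta(e',G')\big)\le\varrho(\theta)\,\|e\|\exp\big(-C\delta(e,G)\big).$$

*Proof.* Normalize $\|e\|=1$ and put $q=\|e'\|$. From $q\le\theta(1+q)$ we get $q\le1/2$. Set

$$\xi=\log q^2,\qquad z=\frac{q^2}{1-q^2}\in(0,1/3],\qquad t=\frac ba.$$

Since $a^2-b^2=1-q^2$, we have $0\le t<1$ and $a^2=(1-q^2)/(1-t^2)$. The hypothesis gives $a^2m\ge q^2/(\theta^2(1+t)^2)$. Also $q^2\delta(e',G')=b^2+\langle p,(I-G)p\rangle$. Thus (9), with $D=I-G$ and $\nu=q^2$, yields

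$$\delta(e',G')-\delta(e,G)\ge\frac{b^2}{q^2}-\frac{a^2(1-m)}{1-q^2}\ge\Phi(\xi,t),\tag{12}$$

where

$$\Phi(\xi,t)=\Big(\frac1z-1\Big)\frac{t^2}{1-t^2}+Z-1,\qquad Z=\frac{z}{\theta^2(1+t)^2}.$$

We claim that $h(\xi)=\min_{0\le t<1}\Phi(\xi,t)$ is convex, with positive derivative, in the range $z\le1/3$. The function $\Phi(\xi,\cdot)$ has positive second derivative, decreases at $0$, and tends to infinity at $1$. Its minimizer is therefore interior, depends smoothly on $\xi$, and is characterized by

$$\Big(\frac1z-1\Big)\frac{t^2}{1-t^2}=t(1-t)Z,\qquad0<t<1.\tag{13}$$

Using $dz/d\xi=z(1+z)$ and (13), we compute at the minimizer

$$\Phi_\xi=(1+z)Z\Big(1-\frac{t(1-t)}{1-z}\Big)>0,\qquad\Phi_{\xi\xi}=(1+z)Z\Big(1+2z+\frac{t(1-t)}{1-z}\Big),$$

$$\Phi_{\xi t}=-\frac{2Z(1+z)(2-z)}{(1+t)(1-z)},\qquad\Phi_{tt}=\frac{2Z(1+3t)}{t(1-t)(1+t)^2}.$$

Hence $h'>0$, and $h''=\Phi_{\xi\xi}-\Phi_{\xi t}^2/\Phi_{tt}$ is nonnegative exactly when

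$$(1+2z)\Big(\frac1t+\frac4{1-t}\Big)+\frac{1+3t}{1-z}\ge2(1+z)\Big(\frac{2-z}{1-z}\Big)^2.\tag{14}$$

The expression $1/t+4/(1-t)$ is always at least $9$, and it is at least $10$ for $t\le1/5$. Treating $t\le1/5$ and $t>1/5$ separately, we see that the left side of (14) is at least $10.6+19.6z$. The right side is convex in $z$, with values $8$ at $z=0$ and $50/3$ at $z=1/3$. Both values lie below that line, which proves the claim.

Let $\xi_0=\log\varrho(\theta)^2$ and take $\tau$ from (11). At $(\xi_0,\tau)$ we have $Z=1/(1+\tau-\tau^2)$ and $1-z=(1-\tau)(1-\tau^2)$. It follows that (13) holds there and that $h(\xi_0)=0$. By convexity, the left side of (12) is at least $2h'(\xi_0)\log(q/\varrho(\theta))$. Take $C=1/(2h'(\xi_0))$. $\square$

We can now define the convergence factor:

$$R(\theta)=\begin{cases}\varrho(\theta),&0\le\theta<1/3,\\ \min\{\rho\in(0,1):\Theta(\rho)=\theta\},&1/3\le\theta<\theta_0.\end{cases}\tag{15}$$

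Always $R(\theta)<1$. For instance, $\Theta(0.53)>0.503$ gives $R(1/2)<0.53$.

**Proposition 3.3.** *Let $0\le\theta<\theta_0$ and $R(\theta)<\rho<1$. There are $\varepsilon,c\in(0,1)$ and a function $V$ with $c\|e\|\le V(e,G)\le\|e\|$ such that $V(e',G')\le\rho V(e,G)$ for every step satisfying*

$$\|e'\|\le(\theta\sqrt m+\varepsilon)\|s\|.\tag{16}$$

*Proof.* Take $\varepsilon\le(1-\theta)/2$, so that (16) implies $\|s\|\le2\|e\|/(1-\theta)$.

If $\theta\ge1/3$, apply Lemma 3.1 with $R(\theta)$ in place of $\rho$ to get

$$U(e',G')\le R(\theta)^2U(e,G)+\chi(2\theta\varepsilon+\varepsilon^2)\|s\|^2.$$

For small $\varepsilon$ the function $V=\sqrt U$ has the required property.

If $\theta<1/3$, choose $\theta'\in(\theta,1/3)$ with $\varrho(\theta')\le\rho$, and let $C$ be given by Lemma 3.2 for $\theta'$. Put $V(e,G)=\|e\|\exp(-C\delta(e,G))$ and $V(0,G)=0$. The lemma covers the steps with $\|e'\|\le\theta'\sqrt m\,\|s\|$. For the other steps, (16) gives $(1-\theta/\theta')\|e'\|\le\varepsilon\|s\|$. If $\varepsilon$ is small, this implies $\|e'\|\le\rho\exp(-C)\|e\|$, which suffices. $\square$

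## 4 Convergence of the Broyden update

For a Broyden sequence define

$$Q_k=I-u_k\otimes u_k,\quad T_0=I,\quad T_{k+1}=T_kQ_k,\quad G_k=T_k^*T_k,\quad g_k=T_ku_k,\quad d_k=L(r_k+r_{k+1}).$$

Then $e_k$, $e_{k+1}$ and $G_k$ form a step in the sense of Section 3, with $G'=G_{k+1}$ and $m=\|g_k\|^2$. We first collect the classical estimates for the update, compare [10, 13].

**Lemma 4.1.** *Let the iterates lie in the ball where $Df$ is Lipschitz continuous, and let $K$ have finite rank. There are numbers $\eta_k\ge0$, each depending only on $K$ and $x_0,\dots,x_{k+1}$, such that*

$$\|E_ku_k\|\le\|E_0-K\|\,\|g_k\|+\eta_k,\qquad\sum_{k<n}\eta_k^2\le\|K\|_{HS}^2+\sum_{k<n}d_k^2.\tag{17}$$

*Moreover,*

$$\|y_k-B_ks_k\|\le(\|E_ku_k\|+d_k)\sigma_k,\qquad\|E_n\|^2\le\|E_0\|^2+\sum_{k<n}d_k^2,\qquad\sum_k\|Kg_k\|^2\le\|K\|_{HS}^2.\tag{18}$$

*Proof.* Put $v_k=(y_k-Df(\bar x)s_k)/\sigma_k$. Then $\|v_k\|\le d_k$ and $y_k-B_ks_k=(v_k-E_ku_k)\sigma_k$. The update becomes $E_{k+1}=E_kQ_k+v_k\otimes u_k$, so $E_{k+1}E_{k+1}^*=E_kQ_kE_k^*+v_k\otimes v_k$. This gives the first two inequalities in (18).

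Let $K_0=K$ and $K_{k+1}=K_kQ_k+v_k\otimes u_k$. Then $E_k=(E_0-K)T_k+K_k$ and

$$\|K_{k+1}\|_{HS}^2=\|K_k\|_{HS}^2-\|K_ku_k\|^2+\|v_k\|^2.$$

Thus (17) holds with $\eta_k=\|K_ku_k\|$. The last inequality follows from $\|KT_{k+1}\|_{HS}^2=\|KT_k\|_{HS}^2-\|Kg_k\|^2$. $\square$

**Lemma 4.2.** *Let $\theta<\theta_0$. Suppose that a Broyden sequence as in Lemma 4.1 satisfies $\sum r_k^2<\infty$ and $r_{k+1}\le\kappa_k(\|E_ku_k\|+d_k)\sigma_k$, where $\kappa_k\to\lambda$. Then*

$$\limsup_{k\to\infty}r_k^{1/k}\le R(\theta),\qquad\text{and}\quad\frac{r_{k+1}}{r_k}\to0\ \text{ if }E_0\text{ is compact}.\tag{19}$$

*Proof.* Since $\sum d_k^2<\infty$, (17) gives $\eta_k\to0$ for every $K$ of finite rank. Letting $\|E_0-K\|$ approach $\|E_0\|_e$, we obtain

$$r_{k+1}\le\big(\theta\|g_k\|+o(1)\big)\sigma_k.$$

For each $\rho\in(R(\theta),1)$, Proposition 3.3 therefore applies to all large $k$, and $r_k=O(\rho^k)$. If $\theta=0$, the same inequality says that $r_{k+1}=o(r_k+r_{k+1})$. $\square$

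We come to the main result of the paper.

**Theorem 4.3.** *Let $\lambda>0$ and suppose that $\theta=\lambda\|B_0-Df(\bar x)\|_e<6\sqrt2/11$.*

*(i) Let $f+F$ be strongly metrically subregular at $\bar x$ for $0$ with constant $\lambda$. Then $\bar x$ has a neighborhood $O$, depending on $B_0$ only through $\theta$, such that every Broyden sequence staying in $O$ converges to $\bar x$ and satisfies (19).*

*(ii) Let $f+F$ be metrically regular at $\bar x$ for $0$ with constant $\lambda$, and let $\lambda\|B_0-Df(\bar x)\|<1$. Then for every neighborhood $O$ of $\bar x$, each $x_0$ sufficiently close to $\bar x$ starts a Broyden sequence that stays in $O$, converges to $\bar x$ and satisfies (19).*

*(iii) If in (ii) the mapping $f+F$ is also strongly metrically regular at $\bar x$ for $0$ and $O$ is small enough, then that sequence is the only Broyden sequence from $x_0$ that stays in $O$.*

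*Proof.* (i) Let $O=\mathbb B_a(\bar x)$ lie in the region of subregularity, so that $\bar x$ is the only solution in $O$. By (2),

$$y_k-B_ks_k\in f(x_{k+1})+F(x_{k+1}).\tag{20}$$

Hence $r_{k+1}\le\lambda(\|E_ku_k\|+d_k)\sigma_k$. In view of Lemma 4.2, it suffices to prove that $\sum r_k^2<\infty$.

Fix $\theta<\theta_1<\theta_2<\theta_0$ and a finite-rank $K$ with $\lambda\|E_0-K\|\le\theta_1$. From (17) and $\sigma_k\le2a$ we get

$$r_{k+1}^2\le\theta_2^2\|g_k\|^2\sigma_k^2+C_1a^2(\eta_k^2+d_k^2).$$

Here $C_1$, like $C_2$ below, depends only on $\lambda,\theta_1,\theta_2$. Summing the inequality of Lemma 3.1 for $\rho=1$, where $\chi=1/3$, gives

$$\theta_0^2\sum_{k<n}\|g_k\|^2\sigma_k^2\le3r_0^2+\sum_{k=1}^nr_k^2.$$

Combining these two estimates with (17), we obtain

$$\Big(\frac{\theta_0^2}{\theta_2^2}-1\Big)\sum_{k=1}^nr_k^2\le3r_0^2+C_2a^2\Big(\|K\|_{HS}^2+L^2\sum_{k=0}^nr_k^2\Big).$$

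Choose $a$ with $C_2a^2L^2<\theta_0^2/\theta_2^2-1$. This choice does not involve $K$, and it bounds the sums uniformly in $n$.

(ii) Fix $\rho\in(R(\theta),1)$ and take $\varepsilon,c,V$ from Proposition 3.3. Choose $\kappa>\lambda$, $\mu>\|E_0\|$ and a finite-rank $K$ such that

$$\kappa\mu<1,\qquad\kappa\|E_0-K\|\le\theta+\varepsilon/2.$$

Let $a$ be as in Corollary 2.3, decreased so that $\beta:=\kappa(\mu+La)<1$. Put

$$n_0=8\kappa^2\varepsilon^{-2}\big(\|K\|_{HS}^2+2\big),\qquad M=c^{-1}\big(c\rho(1-\beta)\big)^{-n_0}.$$

We claim that, for small $r_0$, steps satisfying (8) can be taken until $\bar x$ is reached or indefinitely, and that any choice of such steps gives

$$r_k\le M\rho^kr_0,\qquad\|E_k\|\le\mu.\tag{21}$$

Suppose that (21) holds for $k\le n$ and that $x_n\ne\bar x$. If $Mr_0\le a$, Corollary 2.3 provides $x_{n+1}$. For every $k\le n$, (8) gives $r_{k+1}\le\beta(r_k+r_{k+1})$, and so $r_{k+1}\le r_k/(1-\beta)$. If $r_0$ is below a bound independent of $n$, it follows that $x_{n+1}\in O$ and

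$$\sum_{k\le n}d_k^2\le\frac{4L^2M^2r_0^2}{(1-\beta)^2(1-\rho^2)}\le\min\{1,\ \mu^2-\|E_0\|^2\}.$$

By (18), $\|E_{n+1}\|\le\mu$.

Call an index $k\le n$ exceptional if $\kappa(\eta_k+d_k)>\varepsilon/2$. By (17) there are at most $n_0$ exceptional indices. At each of them $V(e_k,G_k)$ grows by a factor of at most $1/(c(1-\beta))$. At every other index, (8) and (17) imply (16), so the factor is at most $\rho$. This proves (21) for $k=n+1$, and hence the claim.

To obtain the rate, let $\kappa^{(j)}$ decrease from $\kappa^{(1)}=\kappa$ to $\lambda$. Choose corresponding radii $a_j$ in Corollary 2.3, decreasing from $a_1=a$ to $0$. At iteration $k$ use the constant $\kappa^{(j)}$ with the largest $j$ such that $r_k\le a_j$. These steps still satisfy (8), so (21) holds, and the constants used tend to $\lambda$. Lemma 4.2 gives (19).

(iii) Let $S$ be the single-valued localization of $(f+F)^{-1}$. By metric regularity, $S$ is Lipschitz continuous with constant $\lambda$ near $0$. Take $O\subset\mathbb B_{a'}(\bar x)$ with $a'$ small. Along the sequence from (ii), the function $\varphi_k(x)=f(x)-f(x_k)-B_k(x-x_k)$ vanishes at $x_k$ and is Lipschitz continuous on $\mathbb B_{a'}(\bar x)$ with constant $\mu+La'$. Every solution of (2) in $O$ is a fixed point of $S\circ\varphi_k$. If $\lambda(\mu+La')<1$, there is at most one such point, and uniqueness follows by induction on $k$. $\square$

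The assumptions of [3, Theorem 4.9] imply $\theta=0$ and $\lambda\|E_0\|<1/2$, so all three parts of that theorem are contained in Theorem 4.3.

As in [3], the choice of the iterates in part (ii) refers to $\bar x$. For compact $E_0$ one can instead take nearly shortest steps, as is done for underdetermined equations [16, 18]. The limit may then be another solution.

**Theorem 4.4.** *Let $f+F$ be metrically regular at $\bar x$ for $0$ with constant $\lambda$, let $E_0$ be compact with $\lambda\|E_0\|<1$, and let $\Gamma>1$. Denote by $S_k$ the solution set of (2), and choose any $x_{k+1}\in S_k$ with $\sigma_k\le\Gamma d(x_k,S_k)$. For $x_0$ sufficiently close to $\bar x$, such a choice is always possible, and every resulting sequence converges r-linearly to a solution $x^*$ of (1). The convergence is q-superlinear if $Df(x^*)-Df(\bar x)$ is compact.*

The last condition is automatic in finite dimensions, and also when $Df$ is Lipschitz continuous in the Hilbert–Schmidt norm as in [3].

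*Proof.* Fix $\mu\in(\|E_0\|,1/\lambda)$. We apply Theorem 2.1, with its constant $C$, to $H$ and the functions $h_k(x)=\omega_k+E_k(x-x_k)$ from (7). Taking $k=0$, $x=\bar x$ and $v=h_0(\bar x)$ shows that $S_0\ne\emptyset$ and $\sigma_0=O(r_0)$.

Put $\ell_k=r_0+\sigma_0+\dots+\sigma_k$ and $\Delta_k=B_k-Df(x_k)-E_0T_k$. Then $\|\Delta_0\|\le Lr_0$, and (3) gives

$$\Delta_{k+1}=\Delta_kQ_k+\frac{y_k-Df(x_k)s_k}{\sigma_k}\otimes u_k+Df(x_k)-Df(x_{k+1}).$$

Thus $\|\Delta_{k+1}\|\le\|\Delta_k\|+2L\sigma_k$ while $\ell_k$ is small. Consequently

$$r_{k+1}\le\ell_k,\qquad\|E_{k+1}\|\le\|E_0\|+3L\ell_k,\qquad\|y_k-B_ks_k\|\le\big(\|E_0g_k\|+2L\ell_k\big)\sigma_k.$$

As long as $\ell_k$ is below a fixed small threshold, Theorem 2.1 applies to $h_{k+1}$ at $x_{k+1}$, with $v$ given by (20). Hence $S_{k+1}\ne\emptyset$ and

$$\sigma_{k+1}\le\Gamma C\|y_k-B_ks_k\|\le\big(\Gamma C\|E_0g_k\|+\tfrac14\big)\sigma_k.\tag{22}$$

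Choose a finite-rank $K$ with $\Gamma C\|E_0-K\|\le1/8$. By the last inequality in (18), the factor in (22) exceeds $1/2$ for at most $(8\Gamma C\|K\|_{HS})^2$ indices. Therefore $\sigma_k\le M2^{-k}r_0$, with $M$ independent of the sequence. For small $r_0$ this keeps $\ell_k$ below the threshold, by induction. So $x_k$ converges r-linearly to some $x^*$, which solves (1) by (20) and the closedness of the graph.

Suppose that $Df(x^*)-Df(\bar x)$ is compact. Then so is $B_0-Df(x^*)$. Lemma 4.1, with $x^*$ in place of $\bar x$, gives $\|y_k-B_ks_k\|=o(\sigma_k)$. By (22), $\sigma_{k+1}=o(\sigma_k)$. Hence $\|x_{k+1}-x^*\|\le\sum_{j>k}\sigma_j=o(\sigma_k)$, which implies q-superlinear convergence. $\square$

## 5 Four examples

In this section $\lambda>0$ and a bounded operator $E_0$ are given, and $\theta=\lambda\|E_0\|_e$. We take $f=0$, $\bar x=0$ and $B_0=E_0$. Then $B_k=E_0T_k$, and (2) becomes

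$$-E_0w_k\in F(x_{k+1}),\qquad w_k:=\sigma_kg_k.\tag{23}$$

The vectors $g_k$ form the auxiliary sequence of the Kaczmarz algorithm. The matrix computation in the next lemma comes from that theory [11, 14].

**Lemma 5.1.** *Suppose that $\langle u_i,u_j\rangle=h_{|i-j|}$. Let $h(z)=\sum_{n\ge0}h_nz^n$ and $1/h(z)=1+\sum_{n\ge1}c_nz^n$, with $\sum c_n^2<\infty$. Put $\gamma_l=\sum_{n\ge1}c_nc_{n+l}$. Then, for $i\ne j$ and real $\alpha,\beta$,*

$$\|\alpha g_i-\beta g_j\|^2\ge(\alpha^2+\beta^2)(1-\gamma_0)+2\alpha\beta\gamma_{|i-j|}.$$

*Proof.* From $T_{k+1}=T_k-g_k\otimes u_k$ we get $u_k=\sum_{j\le k}h_{k-j}g_j$. Let $A$ be a finite section of the lower triangular matrix $(h_{k-j})$. The Gram matrix of the $u_k$ is $A+A^\top-I$, so that of the $g_k$ is

$$A^{-1}(A+A^\top-I)A^{-\top}=I-(A^{-1}-I)(A^{-1}-I)^\top.$$

With $c_n=0$ for $n\le0$, this gives

$$\|\alpha g_i-\beta g_j\|^2=\alpha^2+\beta^2-\sum_{n\ge0}(\alpha c_{i-n}-\beta c_{j-n})^2.$$

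Extending the sum to all integers $n$ proves the inequality. $\square$

**Theorem 5.2.** *In each case below there are a point $\hat x\ne0$ and a mapping $F$ with closed graph, both metrically regular and strongly metrically subregular at $0$ for $0$ with constant $\lambda$, such that the stated behavior occurs for all $x_0=\varepsilon\hat x$, $\varepsilon>0$.*

*(a) If $E_0$ is compact and $\lambda\|E_0\|\ge1$, the first subproblem has no solution.*

*(b) If $0<\rho\le1$ and $\theta^2>\rho^2N/(N+\rho^6)$, where $N=1+\rho^2+\rho^4$, there is a Broyden sequence with $\|x_k\|=\rho^k\|x_0\|$ for all $k$.*

*(c) If $\theta>0.825$, there is a nonconvergent Broyden sequence with $\|x_k\|=\|x_0\|$ for all $k$.*

*(d) If $0<\theta<1/3$ and $0<\rho<R(\theta)$, there is a Broyden sequence with $\|x_k\|=\rho^k\|x_0\|$ for all $k$.*

*In (a)–(c), $F^{-1}$ is a Lipschitz continuous function on $Y$ with constant $\lambda$. Thus $F$ is strongly metrically regular, and if $\lambda\|E_0\|<1$ the Broyden sequence is unique.*

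*Proof.* If $S:Y\to X$ is Lipschitz continuous with constant $\lambda$ and $S(0)=0$, then $F=S^{-1}$ has all the stated regularity properties. Uniqueness for $\lambda\|E_0\|<1$ follows from $\|B_k\|\le\|E_0\|$.

(a) Take a unit vector $\hat x$ with $\|E_0\hat x\|=\|E_0\|$, and put $S(y)=-\langle y,E_0\hat x\rangle\hat x/\|E_0\|^2$. A solution of the first subproblem would have the form $t\hat x$ with $t=t-\varepsilon$, which is impossible.

For the other cases, note that if $0<\vartheta<\theta$, there is an infinite-dimensional closed subspace $X_0$ on which $\lambda\|E_0x\|\ge\vartheta\|x\|$. One can take a spectral subspace of $E_0^*E_0$. We place the sequence $\{x_k\}$ in $X_0$, so that also $w_k\in X_0$. In (b) and (c) we verify that

$$\|\alpha x_{i+1}-\beta x_{j+1}\|\le\vartheta\|\alpha w_i-\beta w_j\|\qquad(i\ne j,\ \alpha,\beta\ge0).\tag{24}$$

The case $i=j$ follows from the case $\beta=0$. The rule $S(-\alpha E_0w_k)=\alpha x_{k+1}$, $\alpha\ge0$, then defines a function with Lipschitz constant $\lambda$. Kirszbraun's theorem extends it to $Y$ with the same constant. By (23), every positive multiple of $\{x_k\}$ is a Broyden sequence for $F=S^{-1}$.

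(b) Let the $x_k$ be orthogonal, with $\|x_k\|=\rho^k$. Then $\sigma_k^2=\rho^{2k}(1+\rho^2)$ and $h(z)=1-\rho z/(1+\rho^2)$. All $c_n$ are positive, and $\gamma_0=\rho^2/N$. Lemma 5.1 gives

$$\|\alpha w_i-\beta w_j\|^2\ge(\alpha^2\rho^{2i}+\beta^2\rho^{2j})\,\frac{N+\rho^6}{N}.$$

This is (24) with $\vartheta^2=\rho^2N/(N+\rho^6)$.

(c) Put $b_0=8$, $b_1=-3$, $b_2=-1$, and $b_l=0$ for $l\ge3$. Since $8-6\cos t-2\cos2t\ge0$, there are vectors with $\langle x_i,x_j\rangle=b_{|i-j|}$. For these, $\sigma_k^2=22$ and

$$h(z)=1+\frac{-13z+z^2+z^3}{22}.$$

For $z=e^{it}$ we have $2\operatorname{Re}h-1=|1-z|^2(8-6\cos t-2\cos2t)/22\ge0$. Hence $\operatorname{Re}h\ge1/2$ on the closed unit disc. The first coefficients of $1/h$ are

$$c_1=\frac{13}{22},\qquad c_2=\frac{147}{22^2},\qquad c_3=\frac{1141}{22^3},\qquad c_4=\frac{5307}{22^4}.$$

With $\pi(z)=1+c_1z+\dots+c_4z^4$,

$$h\pi-1=\frac{(c_2+c_3-13c_4)z^5+(c_3+c_4)z^6+c_4z^7}{22}.$$

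The coefficients of this polynomial have Euclidean norm below $0.008$. Parseval's identity, applied to $1/h-\pi=(1-h\pi)/h$, gives $(\sum_{n\ge5}c_n^2)^{1/2}<0.016$. It follows that $\gamma_0<0.454$, and that the terms of $\gamma_l$ with $n+l\ge5$ contribute less than $0.011$ in absolute value. Therefore

$$\gamma_1>0.2,\qquad\gamma_2>0.059,\qquad\gamma_l>-0.011\quad(l\ge3).$$

For $\vartheta=0.825$ we have $22\vartheta^2=14.97375$, and so

$$22\vartheta^2(1-\gamma_0)-8>0.17,\qquad22\vartheta^2\gamma_l+b_l>-0.17\quad(l\ge1).$$

By Lemma 5.1, the square of the right side of (24) exceeds that of the left side by at least $0.17(\alpha-\beta)^2$. This proves (24).

(d) Write $\rho=\varrho(\vartheta)$ with $0<\vartheta<\theta$, and let $\tau$ correspond to $\vartheta$ in (11). Define

$$c(z)=\frac{\tau(1-\rho^2)z}{\rho(1-\rho z)},\qquad h(z)=\frac1{1+c(z)}.$$

Since $\tau\le\rho^2/(1-\rho^2)$, we have $|c|\le\rho/(1-\rho)<1$ on the closed unit disc. Thus $2\operatorname{Re}h-1>0$, and there are unit vectors $u_k\in X_0$ with $\langle u_i,u_j\rangle=h_{|i-j|}$. Put $x_k=-\sum_{j\ge k}\rho^ju_j$, so that $s_k=\rho^ku_k$. As $c(\rho)=\tau$,

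$$\|x_k\|^2=\rho^{2k}\,\frac{2h(\rho)-1}{1-\rho^2}=\frac{\rho^{2k}}{1-\rho^2}\cdot\frac{1-\tau}{1+\tau}.$$

Moreover $\gamma_0=\tau^2(1-\rho^2)/\rho^2=\tau/(1+\tau-\tau^2)$, so Lemma 5.1 gives

$$\|w_k\|^2\ge\rho^{2k}\,\frac{1-\tau^2}{1+\tau-\tau^2}.$$

By (11), $\|x_{k+1}\|\le\vartheta\|w_k\|\le\lambda\|E_0w_k\|$. Hence all positive multiples of $\{x_k\}$ satisfy (23) for

$$F(x)=\{y\in Y:\lambda\|y\|\ge\|x\|\}.$$

This mapping has closed graph, $F^{-1}(0)=\{0\}$, and $d(x,F^{-1}(y))=\lambda d(y,F(x))$ for all $x$ and $y$. $\square$

Theorem 4.3(i) and case (d) show that, for each fixed $E_0$ with $\theta<1/3$, the worst r-factor under strong metric subregularity with constant $\lambda$ is exactly $R(\theta)$. By case (b), the worst factor under strong metric regularity with constant $\lambda$ has the same expansion $\theta+\theta^7/2+O(\theta^9)$. By case (c), the constant $6\sqrt2/11$ cannot be replaced by a number above $0.825$ in any part of Theorem 4.3.

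For superlinear convergence we obtain a complete description of the admissible initial errors.

**Corollary 5.3.** *For $\lambda>0$ and a bounded linear operator $E_0:X\to Y$, the following are equivalent.*

*(i) $E_0$ is compact and $\lambda\|E_0\|<1$.*

*(ii) For every problem (1) that satisfies the standing assumptions and is metrically regular at $\bar x$ for $0$ with constant $\lambda$, each point sufficiently close to $\bar x$ starts a Broyden sequence, with $B_0=Df(\bar x)+E_0$, that converges q-superlinearly to $\bar x$.*

*The equivalence remains true if (ii) is restricted to problems that are also strongly metrically regular.*

*Proof.* Theorem 4.3(ii) shows that (i) implies (ii). If $E_0$ is not compact, apply Theorem 5.2(b) with a constant $\lambda'\le\lambda$ such that $\lambda'\|E_0\|<1$, and with a small $\rho$. The resulting Broyden sequences are unique and converge only linearly. If $E_0$ is compact and $\lambda\|E_0\|\ge1$, apply Theorem 5.2(a). $\square$
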